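# A Short Proof of Model-Robust Inference for M-Estimators under Stratified and Biased-Coin Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Susukida, Mojtabai, Amin-Esmaeili and Rosenblum showed that M-estimators remain consistent and asymptotically normal under stratified or biased-coin randomization. They also gave the asymptotic variance and a consistent estimator of it. We give a short, self-contained proof of their theorem under the original assumptions. The dependence among participants is handled by one inequality. It shows that the characteristic function of a sum over participants is nearly an $n$th power, obtained from the formula for simple randomization by replacing an arithmetic mean over the study arms with a geometric mean. One derivative then gives the law of large numbers, and a second gives the central limit theorem together with the variance formula. No coupling, empirical process theory, conditional central limit theorem or martingale is needed.

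## 1 Introduction

Many clinical trials balance their study arms within strata of baseline variables. This is often done with permuted blocks (Zelen, 1974), which we call "stratified randomization", or with the biased coin of Efron (1971). Both procedures make the participants' data dependent, so the usual limit theorems for independent observations do not apply directly.

Wang et al. (2019, Theorem 1) determined how these procedures affect a general M-estimator. The estimator keeps the influence function that it has under simple randomization, and its asymptotic variance drops by an explicit amount that can be estimated consistently. Their theorem covers, for example, analysis of covariance, standardized logistic regression and doubly robust estimators.

We know of three ways in which the dependence has been handled. The first, due to Bugni et al. (2018), sorts the participants by stratum and arm and replaces them with auxiliary independent samples. Weak convergence of partial-sum processes is then used to remove the random sample sizes. Wang et al. build on this construction and also extend it to a uniform law of large numbers. It remains in use, e.g., in Kim et al. (2026).

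The second way, taken by Ye et al. (2022, 2023), is the simplest that we know and the closest to ours. It splits the sum into within-stratum and between-stratum terms. Lindeberg's theorem is applied to the former, conditionally on the strata and assignments, and a second central limit theorem is applied to the latter. The conditional and unconditional limits must then be joined. To treat M-estimators in this way one also needs a law of large numbers.

The third way uses a martingale central limit theorem, as in Zhang (2026). It requires a Lindeberg condition and a prior law of large numbers for the conditional variances. All three methods also apply to designs that we do not consider.

We show that the theorem of Wang et al. needs none of these constructions. We keep the conditioning on strata and assignments used by Bugni et al. and Ye et al., but we do not split the sum. Instead we compare its characteristic function directly with the $n$th power of one fixed function. After this comparison, the textbook proofs of the law of large numbers and the central limit theorem go through unchanged. To our knowledge, this argument has not been given for these designs.

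Section 2 gives the setup. Section 3 states the theorem and explains the idea of the proof. Section 4 gives an example, and Section 5 discusses scope. The regularity conditions and the complete proof are in the Supplementary Material that follows.

## 2 Definitions and assumptions

### 2.1 Data generating distributions

Participant $j\in\{1,\dots,n\}$ has baseline covariates $X_j$ and is assigned to arm $A_j\in\{0,1\}$. Under arm $a$, the outcome would be $Y_j(a)$, and $M_j(a)$ indicates whether it would be recorded. Put $Y_j=Y_j(A_j)$ and $M_j=M_j(A_j)$. The analyst sees $(A_j,X_j,Y_jM_j,M_j)$. The full data vector is
$$W_j=(Y_j(1),Y_j(0),M_j(1),M_j(0),X_j).$$

**Assumption 1.** (i) The $W_j$ are independent copies of a vector $W$ with distribution $P$. (ii) For each $a$, $M(a)$ and $Y(a)$ are independent given $X$.

Part (ii) serves to identify the estimand and plays no further role. The stratum $S\in\{1,\dots,K\}$ is a function of $X$. We discard strata of probability zero, so that $p_s=P(S=s)>0$ for all $s$.

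### 2.2 Randomization procedures

Fix an allocation proportion $\pi\in(0,1)$, and define the imbalance in stratum $s$ by
$$D_n(s)=\sum_{j=1}^n (A_j-\pi)\,I\{S_j=s\}.$$

- *Simple randomization.* The $A_j$ are independent Bernoulli$(\pi)$ variables.
- *Stratified randomization.* Each stratum takes its assignments from successive, randomly shuffled blocks of length $b$, each containing $\pi b$ ones.
- *Biased-coin randomization.* Here $\pi=1/2$ and $\lambda\in(1/2,1]$. Participant $j$ is treated with probability $\lambda$, $1/2$ or $1-\lambda$ according as $D_{j-1}(S_j)$ is negative, zero or positive.

Each procedure uses only the strata and random numbers that are independent of the $W_j$. Given the strata, the assignments therefore carry no information about the $W_j$. Hence
$$\text{given }(A_j,S_j)_{j\le n},\ \text{ the } W_j \text{ are independent and } W_j\sim P(\,\cdot\mid S=S_j). \tag{1}$$

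For a function $f(a,w)$, write
$$E_nf=\frac1n\sum_{j=1}^n f(A_j,W_j),\qquad E^*f=\pi Ef(1,W)+(1-\pi)Ef(0,W).$$
Thus $E^*$ is the expectation when $A\sim\text{Bernoulli}(\pi)$ is independent of $W$.

### 2.3 Estimands and estimators

The estimand $\Delta^*$ is a real parameter, such as $E[Y(1)-Y(0)]$. Let $\theta=(\Delta,\beta)\in\Theta\subset\mathbb R^{p+1}$, and let
$$\psi_\theta(a,W)=\psi(a,X,Y(a),M(a);\theta)\in\mathbb R^{p+1}$$
be a known estimating function that does not involve the outcome when it is missing. The M-estimator $\widehat\theta=(\widehat\Delta,\widehat\beta)$ is a measurable solution in $\Theta$ of $E_n\psi_\theta=0$. It is enough that it solves this equation with probability tending to one.

We assume the regularity conditions of Wang et al., which are listed in Section A. Under them, $E^*\psi_\theta=0$ has a unique root $\theta_0=(\Delta_0,\beta_0)$. We write $\dot\psi_\theta$ for the Jacobian in $\theta$, and abbreviate $\psi_0=\psi_{\theta_0}$ and $\dot\psi_0=\dot\psi_{\theta_0}$. With $e_1$ the first unit vector, the influence function and its estimate are
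$$IF=-e_1^\top B^{-1}\psi_0,\quad B=E^*\dot\psi_0;\qquad \widehat{IF}=-e_1^\top\widehat B^{-1}\psi_{\widehat\theta},\quad \widehat B=E_n\dot\psi_{\widehat\theta}.$$

## 3 Main result

For real $f$ with $E^*f^2<\infty$, define
$$Q(f)=E^*f^2-\frac{1}{\pi(1-\pi)}E^*\Big[E^*\{(A-\pi)f\mid S\}^2\Big]. \tag{2}$$

**Theorem 1** (Wang et al., 2019). *Suppose that Assumption 1 and the conditions of Section A hold, and that $\Delta_0=\Delta^*$. Under each of the three procedures, $\widehat\Delta\to\Delta^*$ in probability and*
$$\sqrt n(\widehat\Delta-\Delta^*)=\sqrt n\,E_n IF+o_p(1). \tag{3}$$
*Under simple randomization, the limit distribution of (3) is $N(0,\widetilde V)$ with $\widetilde V=E^*IF^2$. Under stratified or biased-coin randomization it is $N(0,V)$ with $V=Q(IF)$, and*
$$\widehat V=E_n\widehat{IF}^{\,2}-\frac1{\pi(1-\pi)}E_n\Big[E_n\{(A-\pi)\widehat{IF}\mid S\}^2\Big] \tag{4}$$
*converges to $V$ in probability.*

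In (4), $E_n\{\cdot\mid S\}$ is the sample mean within a stratum, and the first term is the sandwich variance estimator. This is the estimator defined in the supplement of Wang et al. (Their main text displays the sandwich with an extra factor $1/n$, which puts it on the scale of $\widehat\Delta$ rather than $\sqrt n\,\widehat\Delta$.)

We now describe the idea of the proof. Let $\varphi_a(s,u)$ be the characteristic function of $f(a,W)$ given $S=s$. Under simple randomization, the characteristic function of $\sum_j f(A_j,W_j)$ is exactly
$$\big(E\big[\pi\varphi_1(S,u)+(1-\pi)\varphi_0(S,u)\big]\big)^n .$$
Under the other two procedures, a fraction $\pi$ of each stratum is treated, up to an error of a few participants. The weights $\pi$ and $1-\pi$ therefore become exponents, and the characteristic function is
$$\big(E\big[\varphi_1(S,u)^{\pi}\,\varphi_0(S,u)^{1-\pi}\big]\big)^n+O(|u|),$$
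uniformly in $n$. Setting $u=t/n$ gives the law of large numbers, and setting $u=t/\sqrt n$ gives the central limit theorem. The term subtracted in (2) comes from the second-order gap between the arithmetic and geometric means.

The rest of the proof uses only these two scalar limit theorems, and it is the same for all three procedures.

## 4 Example

Consider the difference in sample means with no missing data. With $\mu_a=EY(a)$, its influence function is
$$IF=\frac{A(Y-\mu_1)}{\pi}-\frac{(1-A)(Y-\mu_0)}{1-\pi}.$$
The second derivative of the averaged geometric mean, computed in (6) below, gives
$$V=E\left[\frac{\operatorname{Var}\{Y(1)\mid S\}}{\pi}+\frac{\operatorname{Var}\{Y(0)\mid S\}}{1-\pi}\right]+\operatorname{Var}\big(E[Y(1)-Y(0)\mid S]\big).$$
This is the formula of Bugni et al. (2018) for these designs. There, its two terms come from separate limit theorems whose limits are shown to be independent. Here they are the two terms of the chain rule $(e^\ell)''=\{\ell''+(\ell')^2\}e^\ell$.

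## 5 Discussion

The proof uses the design only through (1) and the size of the imbalances. The bound in (5) below can be replaced by $E\min\{2,\,c|u|\sum_s|D_n(s)|\}$, because the two exponentials compared there have modulus at most one. By bounded convergence, the same proof therefore works for every design that satisfies (1) and has $D_n(s)=o_p(\sqrt n)$ in each stratum.

As in the original theorem, the number of strata is fixed. We do not treat minimization or urn designs, whose within-stratum imbalances can be of order $\sqrt n$. Nor do we treat the separate theorem of Wang et al. on the Kaplan–Meier process.

# Supplementary Material

## A Regularity conditions in Theorem 1

These are conditions (1)–(6) of Wang et al., in our notation. We write $|\cdot|$ for the Euclidean norm of a vector or matrix.

- **(R1)** $\Theta$ is compact.
- **(R2)** $E^*|\psi_\theta|^2<\infty$ for every $\theta\in\Theta$.
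- **(R3)** $\theta_0$ is the only root of $E^*\psi_\theta=0$ in $\Theta$.
- **(R4)** On the support of the data, $\theta\mapsto\psi_\theta$ is twice continuously differentiable, and $|\psi_\theta|\le F$ for all $\theta\in\Theta$, where $E^*F<\infty$.
- **(R5)** For some $C>0$, the second partial derivatives of $\psi_\theta$ are bounded in absolute value on $\{|\theta-\theta_0|<C\}$ by a function $v$ with $E^*v<\infty$.
- **(R6)** $E^*|\dot\psi_0|^2<\infty$, and $B$ is invertible.

## B Proofs

Besides calculus, dominated convergence and Slutsky's lemma, we use two textbook facts (Durrett, 2019, Section 3.3).

- If $E|Z|^k<\infty$, then $u\mapsto Ee^{iuZ}$ is $k$ times continuously differentiable, and its $k$th derivative at $0$ is $i^kEZ^k$.
- (Lévy's continuity theorem.) If $Ee^{itZ_n}\to Ee^{itZ}$ for every real $t$, then $Z_n\to Z$ in distribution.

### B.1 Two lemmas

The first lemma is a known property of the designs; for the coin it goes back to Efron (1971). We prove it by a standard drift argument.

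**Lemma 1.** *Under stratified or biased-coin randomization, $\sup_nE|D_n(s)|<\infty$ for each $s$.*

*Proof.* Completed blocks contribute nothing to $D_n(s)$, so $|D_n(s)|\le b$ under stratified randomization.

For the coin, let $T_n=2|D_n(s)|$. Each participant falls in stratum $s$ with probability $p_s$, independently of the past. When this happens, $T$ moves from $0$ to $1$, or from a positive value down by one with probability $\lambda$ and up by one otherwise.

The function $r\mapsto\lambda/r+(1-\lambda)r$ has value $1$ and slope $1-2\lambda<0$ at $r=1$. It therefore takes a value $\rho<1$ at some $r>1$. Then $x_n=Er^{T_n}$ satisfies
$$x_n\le(1-p_s)x_{n-1}+p_s(\rho x_{n-1}+r),\qquad x_0=1 .$$
By induction, $x_n\le r/(1-\rho)$. Finally, $ET_n\le x_n/\log r$. ∎

**Lemma 2.** *Let $f$ be real with $E^*|f|<\infty$. Under each of the three procedures:*

*(a) $E_nf\to E^*f$ in probability.*

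*(b) If $E^*f=0$ and $E^*f^2<\infty$, then $\sqrt n\,E_nf$ converges in distribution to a centered normal law. Its variance is $E^*f^2$ under simple randomization and $Q(f)$ under the other two procedures.*

*Proof.* Under simple randomization the summands are independent and identically distributed, and both claims are classical. Consider the other two procedures.

The $2K$ functions $\varphi_a(s,u)=E[e^{iuf(a,W)}\mid S=s]$ are continuously differentiable in $u$, equal $1$ at $u=0$, and have modulus at most $1$. On some interval $|u|\le u_0$, their principal logarithms $\ell_a(s,u)$ are therefore defined and continuously differentiable, with
$$\ell_a(s,0)=0,\qquad \operatorname{Re}\ell_a\le0,\qquad |\ell_1-\ell_0|\le c|u|$$
for a constant $c$. On this interval, put
$$\ell=\pi\ell_1+(1-\pi)\ell_0,\qquad G(u)=\sum_{s}p_s\,e^{\ell(s,u)} .$$
By (1) and by independence of the $S_j$, respectively,
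$$Ee^{iu\,nE_nf}=E\exp\sum_{j=1}^n\ell_{A_j}(S_j,u),\qquad G(u)^n=E\exp\sum_{j=1}^n\ell(S_j,u).$$
Since $\ell_a-\ell=(a-\pi)(\ell_1-\ell_0)$, the two sums differ by $\sum_sD_n(s)(\ell_1-\ell_0)(s,u)$. Both lie in the half-plane $\operatorname{Re}z\le0$, where $e^z$ is 1-Lipschitz. Hence, by Lemma 1,
$$\big|Ee^{iu\,nE_nf}-G(u)^n\big|\le c|u|\sum_sE|D_n(s)|\le c'|u|, \tag{5}$$
with $c'$ independent of $n$.

(a) Let $m_a(s)=E[f(a,W)\mid S=s]$ and $m=\pi m_1+(1-\pi)m_0$. Then $\ell'(s,0)=im(s)$, so $G(0)=1$ and $G'(0)=iE^*f$. Thus $G(t/n)^n\to e^{itE^*f}$ for every $t$. By (5) and Lévy's theorem, $E_nf$ converges to the constant $E^*f$ in distribution, and hence in probability.

(b) Let $\sigma_a^2(s)=\operatorname{Var}\{f(a,W)\mid S=s\}$. Now $G'(0)=0$ and $\ell_a''(s,0)=-\sigma_a^2(s)$, so
$$-G''(0)=E\big[\pi\sigma_1^2(S)+(1-\pi)\sigma_0^2(S)+m(S)^2\big]. \tag{6}$$
Substituting $m^2=\pi m_1^2+(1-\pi)m_0^2-\pi(1-\pi)(m_1-m_0)^2$ gives
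$$-G''(0)=E^*f^2-\pi(1-\pi)E\big[(m_1-m_0)(S)^2\big].$$
This equals $Q(f)$, because $E^*\{(A-\pi)f\mid S\}=\pi(1-\pi)(m_1-m_0)(S)$. Thus $G(t/\sqrt n)^n\to e^{-t^2Q(f)/2}$, and (5) and Lévy's theorem finish the proof. ∎

Approximating a characteristic function by an $n$th power is a familiar device for Markov chains, where the role of $G$ is played by an eigenvalue (Nagaev, 1957). Here $G$ is explicit.

### B.2 Proof of Theorem 1

The first two steps are classical. They are the compactness argument of Wald (1949), adapted to roots, and the usual Taylor expansion (van der Vaart, 1998, Chapter 5). We apply Lemma 2 to vectors and matrices entry by entry.

**Consistency.** Fix $\theta\in\Theta$ with $\theta\ne\theta_0$, and let $\mu=E^*\psi_\theta$, which is nonzero by (R3). Put
$$g_\delta=\inf\{\mu^\top\psi_\eta:\ \eta\in\Theta,\ |\eta-\theta|<\delta\}.$$
By continuity the infimum can be taken over a countable set, so $g_\delta$ is measurable. By (R4), $|g_\delta|\le|\mu|F$ and $g_\delta\to\mu^\top\psi_\theta$ as $\delta\downarrow0$. Hence $E^*g_\delta\to|\mu|^2$, and we can fix $\delta$ with $E^*g_\delta>0$.

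If $|\widehat\theta-\theta|<\delta$, then $E_ng_\delta\le\mu^\top E_n\psi_{\widehat\theta}=0$. By Lemma 2(a), this has probability tending to zero. For each $\varepsilon>0$, finitely many such balls cover the compact set $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$. Therefore $h=\widehat\theta-\theta_0\to0$ in probability.

**Asymptotic linearity and normality.** With probability tending to one, $|h|<C$. On this event, after multiplying $v$ by a constant depending only on $p$, Taylor's theorem and (R5) give
$$|\psi_{\widehat\theta}-\psi_0-\dot\psi_0h|\le v|h|^2,\qquad|\dot\psi_{\widehat\theta}-\dot\psi_0|\le v|h|. \tag{7}$$
By Lemma 2(a), $E_n\dot\psi_0\to B$ in probability and $E_nv=O_p(1)$. Averaging the first inequality and using $E_n\psi_{\widehat\theta}=0$, we obtain
$$h=-B^{-1}E_n\psi_0+o_p(1)\,|h| .$$
By (R2), (R3) and Lemma 2(b), $E_n\psi_0=O_p(n^{-1/2})$. It follows that $h=O_p(n^{-1/2})$, and then that
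$$\sqrt n\,h=-\sqrt n\,B^{-1}E_n\psi_0+o_p(1).$$
The first coordinate is (3). Lemma 2(b) with $f=IF$ gives both normal limits, with the stated variances.

**Variance estimation.** Write $\|f\|_n=(E_n|f|^2)^{1/2}$. By (R2), (R6) and Lemma 2(a), $\|\psi_0\|_n$ and $\|\dot\psi_0\|_n$ are $O_p(1)$. The function $v$ need not be square integrable, but it is nonnegative, so $\|v\|_n\le\sqrt n\,E_nv=O_p(\sqrt n)$. Since $h=O_p(n^{-1/2})$, (7) gives
$$\|\psi_{\widehat\theta}-\psi_0\|_n\le\|\dot\psi_0\|_n|h|+\|v\|_n|h|^2=o_p(1),\qquad |\widehat B-E_n\dot\psi_0|\le|h|\,E_nv=o_p(1).$$
Hence $\widehat B^{-1}\to B^{-1}$ in probability, and $\|\widehat{IF}-IF\|_n=o_p(1)$.

Let $L_nf=E_n\{(A-\pi)f\mid S\}$, so that (4) reads
$$\widehat V=\|\widehat{IF}\|_n^2-\frac{\|L_n\widehat{IF}\|_n^2}{\pi(1-\pi)} .$$
The map $L_n$ is linear, and $\|L_nf\|_n\le\|f\|_n$ by Jensen's inequality. Replacing $\widehat{IF}$ by $IF$ therefore changes each of the two norms by $o_p(1)$. Finally, by Lemma 2(a), $\|IF\|_n^2\to E^*IF^2$ and
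$$\|L_nIF\|_n^2=\sum_s\frac{\big(E_n[(A-\pi)\,IF\;I\{S=s\}]\big)^2}{E_nI\{S=s\}}\ \longrightarrow\ E^*\Big[E^*\{(A-\pi)IF\mid S\}^2\Big]$$
in probability, where an empty stratum contributes zero to the sum. Thus $\widehat V\to Q(IF)=V$ in probability. ∎

## References

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. *Journal of the American Statistical Association* 113, 1784–1796.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

Kim, R. C., Gilbert, B., Zabih, R., Santacatterina, M. and Díaz, I. (2026). Data-adaptive and model-robust covariate adjustment for time-to-event outcomes in stratified randomized trials. arXiv:2604.28047.

Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory of Probability and Its Applications* 2, 378–406.

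van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.

Wang, B., Susukida, R., Mojtabai, R., Amin-Esmaeili, M. and Rosenblum, M. (2019). Model-robust inference for clinical trials that improve precision by stratified randomization and covariate adjustment. arXiv:1910.13954. Published in *Journal of the American Statistical Association* 118 (2023), 1152–1163.

Ye, T., Shao, J., Yi, Y. and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. *Journal of the American Statistical Association* 118, 2370–2382. arXiv:2009.11828.

Ye, T., Yi, Y. and Shao, J. (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. *Biometrika* 109, 33–47. arXiv:2007.09576.

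Zelen, M. (1974). The randomization and stratification of patients to clinical trials. *Journal of Chronic Diseases* 27, 365–375.

Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.
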